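# Comparing the Lasso and Marginal Regression on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed coefficient vector, either the lasso or marginal regression can select the right variables while the other fails. Their Hamming errors have been compared only on special designs. We compare the two procedures on an arbitrary design with standardized columns, when the coefficients are random.

For symmetric signs, we prove that marginal regression has at most a logarithmic advantage. In the noise-free case, if faithfulness holds with a margin and with high probability, then irrepresentableness holds with high probability at a density smaller by a logarithmic factor. In the noisy case, the Hamming error of the lasso is at most that of marginal regression, up to logarithmic factors in the error and in the density. Consequently, for every sequence of designs, the lasso has the better or equal error exponent at all but countably many sparsity levels. No condition is placed on coherence, eigenvalues or sample size.

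Symmetry cannot be dropped. For positive coefficients we construct very incoherent designs on which marginal regression attains the optimal rate, while the lasso, however it is tuned, makes as many errors as there are signals, up to a logarithmic factor.

## 1. Introduction

We observe
$$Y=X\beta+z,\tag{1}$$
where $X=[x_1,\dots,x_p]$ is an $n\times p$ matrix with columns of unit length, and we wish to recover $\operatorname{sgn}(\beta)$. The coefficients are random:
$$\beta_j\overset{iid}{\sim}(1-\epsilon)\nu_0+\epsilon\pi .\tag{2}$$
Here $\nu_a$ is the point mass at $a$, and $\pi$ has no mass at zero. We call $\epsilon$ the *density*.

Marginal regression, also known as thresholding or sure screening [4], computes $\hat\alpha=X^TY$ and returns $\hat\alpha_j1\{|\hat\alpha_j|\ge t\}$. The lasso [15] minimizes
$$\|Y-Xb\|_2^2+2t\|b\|_1 .\tag{3}$$
With this parametrization the two procedures select the same variables when $X$ is orthogonal. If (3) has several minimizers, we take the one for which $(|b_1|,\dots,|b_p|)$ is lexicographically smallest.

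Marginal regression is much cheaper, so Genovese, Jin and Wasserman [5] asked what is gained by using the lasso. They showed that for a fixed $\beta$, neither procedure's condition for exact recovery implies the other's. They also introduced the Hamming phase diagram, and found a tie for independent Gaussian designs.

Later comparisons again concern particular designs. Ji and Jin [6] showed that the lasso is not optimal under sparse correlations. Ke and Wang [8] computed both phase diagrams for Gram matrices made of identical $2\times2$ blocks, where the lasso is better. Kazemitabar, Amini and Talwalkar [7] compared conditions for uniform recovery on a fixed support.

For deterministic designs and random coefficients, there are separate sufficient conditions for thresholding [1, 11, 12] and for $\ell^1$ methods [3, 11, 18]. All of them require small coherence, and those for $\ell^1$ methods also bound a spectral norm. Bajwa, Calderbank and Jafarpour [1] stressed that thresholding needs no invertibility of submatrices, and so may succeed where the lasso fails. Sufficient conditions cannot tell us how large such an advantage really is.

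In this paper we bound the error of one procedure directly by the error of the other. Section 2 treats the noise-free case. Section 3 contains the main result, an inequality between the two Hamming errors that holds for every design. It applies even when both procedures make polynomially many errors and the lasso's usual regularity conditions fail. Section 4 shows that the inequality is false for coefficients of one sign. The proofs are in Section 5.

*Notation.* Let $C=X^TX$, let $S$ be the support of $\beta$, and let $N$ be its complement. Write $\sigma_j=\operatorname{sgn}(\beta_j)$ for $j\in S$. The projection onto the span of the columns in $T$ is $P_T$. The Euclidean and operator norms are $\|\cdot\|$, and $\bar\Phi$ is the standard normal survival function. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

Theorems 1 and 2 use the following calibration. The distribution $\pi$ is symmetric and supported in $[-M,M]$ with $M\ge1$, and
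$$0<\epsilon\le\tfrac12,\qquad L\ge K\big(M^2+\log(p/\epsilon)\big),\qquad 0<\epsilon'\le\epsilon/L^{11},\tag{4}$$
where $K$ is a sufficiently large absolute constant. In the rare and weak regime of [5], where $\epsilon=p^{-\vartheta}$ and $M=O(\sqrt{\log p})$, we may take $L=O(\log p)$.

## 2. The Noise-Free Case: Faithfulness Implies Irrepresentableness

Let $z=0$, so that $\hat\alpha=C\beta$. We use the signed form of the Faithfulness Condition of [5], with a margin.

> **Condition F.** $\ \sigma_j(C\beta)_j\ge|(C\beta)_i|+1$ for all $j\in S$ and $i\in N$.

It says that some threshold, possibly depending on $\beta$, recovers $\operatorname{sgn}(\beta)$ with room to spare. Taking the margin to be $1$ fixes the units. For the lasso, the standard requirements are invertibility of $C_{SS}$ and the Irrepresentableness Condition [19, 20].

**Theorem 1.** *Assume (4), with $\pi$ supported in $\{1\le|u|\le M\}$. Let $X$ be any design, and let $q$ be the probability that Condition F fails at density $\epsilon$. Then at density $\epsilon'$, except with probability $32q+1/p$,*
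$$\lambda_{\min}(C_{SS})\ge\frac1{4M},\qquad \|C_{NS}C_{SS}^{-1}\sigma_S\|_\infty\le1-\frac1{6M},$$
*and the noise-free lasso recovers $\operatorname{sgn}(\beta)$ for every $0<t<1/4$.*

So, for symmetric signs, the tolerance of marginal regression for singular submatrices is worth at most a logarithmic factor in sparsity.

There is no converse. Let $C_{ij}=\rho\in(0,1)$ for all $i\ne j$. Then for every support and every sign pattern,
$$\|C_{NS}C_{SS}^{-1}\sigma_S\|_\infty\le\frac{\rho|S|}{1-\rho+\rho|S|}<1 .$$
Condition F fails whenever both signs occur and $\rho|\sum_k\beta_k|>M$. For fixed $\rho$ and $M$, this has probability tending to one as $p\epsilon\to\infty$.

## 3. Hamming Distance for an Arbitrary Design; Ordering of the Phase Diagrams

Now let $z\sim N(0,I_n)$. Write $d_{mr}(\epsilon,t)$ and $d_{lasso}(\epsilon,t)$ for the expected number of $j$ with $\operatorname{sgn}(\hat\beta_j)\ne\operatorname{sgn}(\beta_j)$.

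**Theorem 2.** *Assume (4). For every design $X$ and every $t>0$,*
$$d_{lasso}(\epsilon',t)\ \le\ K L^4\, d_{mr}(\epsilon,t).$$

The design may have duplicated columns or strong common factors, and $\pi$ may put mass arbitrarily close to zero. Both procedures use the same tuning parameter. By averaging, the theorem also covers random standardized designs independent of $(\beta,z)$.

For a sequence of designs and distributions $\pi$, define the error exponent
$$\kappa_{mr}(\vartheta)=\limsup_{p\to\infty}\frac{\log\inf_{t>0}d_{mr}(p^{-\vartheta},t)}{\log p},\qquad 0<\vartheta<1,$$
and define $\kappa_{lasso}$ in the same way. A negative exponent gives exact recovery, and an exponent below $1-\vartheta$ gives almost full recovery.

**Corollary 3.1.** *Take any sequence of designs, and any symmetric distributions $\pi$ with $M=O(\sqrt{\log p})$. Then $\kappa_{lasso}(\vartheta)\le\kappa_{mr}(\vartheta')$ whenever $0<\vartheta'<\vartheta<1$. Moreover, for all but countably many $\vartheta$,*
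$$\kappa_{lasso}(\vartheta)\le\kappa_{mr}(\vartheta).$$

The error of marginal regression is a sum of tail probabilities of sums of independent variables. Theorem 2 therefore reduces upper bounds for the lasso to one-dimensional calculations. As an illustration, fix $r>\vartheta$ and put
$$\epsilon_p=p^{-\vartheta},\quad \tau=\sqrt{2r\log p},\quad t_p=\frac{\vartheta+r}{2\sqrt r}\sqrt{2\log p},\quad d^*_p=p^{1-(\vartheta+r)^2/(4r)}.\tag{5}$$
No procedure beats $d_p^*$ by more than logarithmic factors, even if it is told all the other coefficients when classifying each one [5, 6].

**Corollary 3.2.** *Let $\pi=(\nu_\tau+\nu_{-\tau})/2$. Suppose that*
$$\max_{i\ne j}|C_{ij}|\le(\log p)^{-2},\qquad \epsilon_p\max_i\sum_{j\ne i}C_{ij}^2\le(\log p)^{-14}.$$
*Then $d_{lasso}(\epsilon_p,t_p)\le(\log p)^{O(1)}d_p^*$.*

Thus the optimal rate found in [5] for Gaussian designs holds for deterministic ones, without the spectral norm condition of [3].

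The proof of Theorem 2 has two parts. First, we move $Y$ to a nearby response on which the lasso has a strict dual certificate. The squared length of the move is controlled by the errors of marginal regression. Second, we convert this length into a count of lasso errors. No restricted eigenvalue condition is available for the second step, so we use Stein's identity.

We have not optimized the powers of $L$. Because of the change of density, our results do not compare constants in the window $n\asymp p\epsilon\log p$.

## 4. Coefficients of One Sign

The Hamming analysis in [5] takes $\pi=\nu_\tau$. The next theorem shows that in this case no inequality like Theorem 2 holds, whatever the powers of $L$.

**Theorem 3.** *Fix $0<\vartheta<1$, $r>\vartheta$ and $k\ge2$. Use the calibration (5), with $\pi=\nu_\tau$ and $s=p\epsilon_p$. For large $p$ there are designs with $n=p+2$ and*
$$\max_{i\ne j}|C_{ij}|\le(\log p)^{5k}/s,\qquad \epsilon_p\|X\|^2\le6(\log p)^{-k},$$
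*that have the following properties.*

*(a) For all $\epsilon_p\le\epsilon\le\epsilon_p(\log p)^{k-1}$, we have $d_{mr}(\epsilon,t_p)\le(\log p)^{O(1)}d^*_p$.*

*(b) At density $\epsilon_p$, with probability tending to one, the lasso makes at least $s/(\log p)^{7k}$ sign errors for every $t>0$ simultaneously.*

When $r>(1+\sqrt{1-\vartheta})^2$, marginal regression recovers the signs exactly on these designs, with probability tending to one. The designs also meet the coherence and spectral norm hypotheses of Candès and Plan [3], so the random signs assumed there are essential.

## 5. Proofs

### 5.1. Preliminaries for Theorems 1 and 2

Write $\beta_j=B_j\sigma_ju_j$, with independent Bernoulli variables $B_j$, uniform signs $\sigma_j$ and magnitudes $u_j\in(0,M]$. Both theorems are linear inequalities between expectations, so we condition on $u$ and treat it as fixed. The symbol $\mathbb P_\epsilon$ refers to density $\epsilon$, while $\mathbb P$ and $\mathbb E$ refer to density $\epsilon'$.

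Call a quantity *negligible* if it is at most $(pL)^{c_1}e^{-c_2L}$ for absolute constants $c_1,c_2>0$. For $K$ large, each negligible quantity below is at most $\epsilon e^{-M^2}/(2p)$.

Fix a set $J$ of indices on which $u_k\ge1$. Call an index $i\in\{1,\dots,p\}$ *heavy* if $\epsilon\sum_{k\in J}C_{ik}^2>L/20$, and *light* otherwise.

**Lemma 1.** *If $i$ is heavy, then $W=\sum_{k\in J\setminus\{i\}}C_{ik}\beta_k$ satisfies $\mathbb P_\epsilon(|W|>3M)\ge1/8$.*

*Proof.* The variance $V$ of $W$ is at least $L/20-1\ge36M^2$. Its fourth moment is at most $3V^2+M^2V\le4V^2$. By the Paley–Zygmund inequality, $W^2>V/4$ with probability at least $9/64$. ∎

We next separate out the large eigenvalues of the design, a familiar device in sparse regression (see, for example, [9]). Let $\Lambda=L^5/(20\epsilon)$, so that $\epsilon'\Lambda\le L^{-6}/20$. Let $\Pi$ be the projection onto the eigenvectors of $X_JX_J^T$ with eigenvalues above $\Lambda$. Write
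$$C=G+H,\qquad G=X^T(I-\Pi)X,\qquad H=X^T\Pi X .$$
Then
$$\|G_{JJ}\|\le\Lambda,\qquad\sum_{k\in J}G_{ik}^2\le\Lambda\ \text{ for all }i,\qquad H_{ii}\le L^{-4}\ \text{ for light }i.\tag{6}$$
The last bound holds because $\Lambda\|\Pi x_i\|^2\le\|X_J^Tx_i\|^2$.

Define the neighbors of $i$ and the load on $i$ by
$$\mathcal N_i=\{k\in J\setminus\{i\}:|G_{ik}|\ge L^{-3}\},\qquad \ell_i=\sum_{k\in S\cap\mathcal N_i}|G_{ik}|u_k .$$
By (6),
$$\epsilon'|\mathcal N_i|\le1/20.\tag{7}$$
For all $i$ and all $k\in J$, put $A_{ik}=G_{ik}1\{k\in\mathcal N_i\}$, and define $R$ by
$$G_{ik}=1\{i=k\}+A_{ik}+R_{ik}.$$
Let $J_0$ be the set of light indices in $J$, and let $S_0=S\cap J_0$. Call $S$ *regular* if
$$\max_i|S\cap\mathcal N_i|\le L,\qquad\max_i\|R_{iS_0}\|\le L^{-2},\qquad\|R_{S_0S_0}\|\le L^{-1}.$$

**Lemma 2.** *At density $\epsilon'$, the probability that $S$ is not regular is negligible.*

*Proof.* For $k\in J_0$ we have $|R_{ik}|\le L^{-3}$, and $|R_{kk}|=H_{kk}\le L^{-4}$. By (6) and (7), both $|S\cap\mathcal N_i|$ and $L^6\|R_{iS_0}\|^2$ are sums of independent $[0,1]$-valued variables with total mean at most $1$. By Chernoff's bound, each exceeds $L$ with probability at most $2^{-L}$.

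For the operator norm we use [11, Theorem 3 and Remark 8]. Let $Q$ be a symmetric matrix of order at most $p$ with zero diagonal, and let $U$ contain each index independently with probability $\epsilon'$. Then for $x\ge2e^2\epsilon'\|Q\|$,
$$\mathbb P(\|Q_{UU}\|\ge x)\le216\,p\exp\Big(-\min\Big\{\frac{x^2}{4e^2\epsilon'\max_i\|Q_{i\cdot}\|^2},\ \frac{x}{2\max_{i,k}|Q_{ik}|}\Big\}\Big).$$
Take $Q$ to be the off-diagonal part of $R_{J_0J_0}$. The absolute row sums of $A$ are at most $\Lambda L^3$, so
$$\epsilon'\|Q\|\le\epsilon'(\Lambda+\Lambda L^3+1)\le L^{-3}.$$
Also $\epsilon'\|Q_{i\cdot}\|^2\le L^{-6}$. The choice $x=1/(2L)$ gives a negligible probability, and the diagonal adds at most $L^{-4}$ to the norm. ∎

**Lemma 3.** *Fix a regular $S$ and a set $T\subset S_0$ with $\ell_j\le u_j-1/2$ for all $j\in T$. Let $H'$ be a nonnegative definite $p\times p$ matrix, and put $\Gamma=(G+H')_{TT}$.*

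*(a) Let $\gamma\ge0$ and $\delta\in\mathbb R^T$. If $|((I+A_{TT})\delta)_j|\le u_j-\ell_j-\gamma$ for all $j\in T$, then $|\delta_j|\le u_j-\gamma$ for all $j\in T$.*

*(b) $\lambda_{\min}(\Gamma)\ge1/(4M)$.*

*(c) If $H'_{ii}\le L^{-4}$, then $(R+H')_{iT}\Gamma^{-1/2}$ and $(R+H')_{iT}\Gamma^{-1}$ have norm at most $L^{-3/2}$. Moreover, except with probability $2e^{-L/2}$ over the signs,*
$$|(R+H')_{iT}\Gamma^{-1}\sigma_T|\le1/L .$$

*Proof.* (a) Let $m=\max_j|\delta_j|/u_j$. At a maximizing $j$ we have $mu_j\le u_j-\ell_j+m\ell_j$, so $m\le1$. Hence $|(A_{TT}\delta)_j|\le\ell_j$ for all $j$, and the claim follows.

(b) In the norm $\max_j|\delta_j|/u_j$, the symmetric matrix $A_{TT}$ has operator norm at most $1-1/(2M)$. This bounds its eigenvalues. Since $\Gamma\succeq I+A_{TT}+R_{TT}$, we get $\lambda_{\min}(\Gamma)\ge1/(2M)-1/L\ge1/(4M)$.

(c) Write $H'=F^TF$. Since $F_T^TF_T\preceq\Gamma$, we have $\|F_T\Gamma^{-1/2}\|\le1$. Therefore
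$$\|(R+H')_{iT}\Gamma^{-1/2}\|\le2\sqrt M\,L^{-2}+\sqrt{H'_{ii}}\le3\sqrt M\,L^{-2}.$$
A second factor $\Gamma^{-1/2}$ gives the bound $6ML^{-2}\le L^{-3/2}$. The last claim is Hoeffding's inequality. ∎

### 5.2. Proof of Theorem 1

Take $J=\{1,\dots,p\}$.

*Step 1: heavy indices.* Suppose that some $i$ is heavy. By Lemma 1, with $\mathbb P_\epsilon$-probability at least $1/16$ we have $i\in N$ and $|(C\beta)_i|>3M$. On this event $S$ is nonempty. Let $j$ be its smallest element.

For at least one of the two values of $\sigma_j$, we have $\sigma_j(C\beta)_j\le u_j\le M$. For both values, $|(C\beta)_i|>M$. Reversing $\sigma_j$ preserves the measure, so $q\ge1/32$ and the theorem is trivial. From now on all indices are light. The matrix $A$ is symmetric, and $C=I+A+R+H$.

*Step 2: witnesses are rare.* A *witness* is a triple $(i,j,w)$, with $i\neq j$ and $w_k\in\{0,\pm u_k\}$ for all $k$, such that
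$$j\in\operatorname{supp}(w)\subset(\mathcal N_i\cup\mathcal N_j\cup\{j\})\setminus\{i\},\qquad \operatorname{sgn}(w_j)((I+A)w)_j-|(Aw)_i|<\tfrac12 .$$
Let $q_1$ be the probability, at density $\epsilon'$, that $S$ contains the support of some witness. We show that
$$q_1\le8q+\text{negligible}.\tag{8}$$

Draw $\beta$ at density $\epsilon$, and keep each nonzero entry independently with probability $2\epsilon'/\epsilon$. Call the result $\omega$. Each $\omega_k$ equals $u_k$ with probability $\epsilon'$ and $-u_k$ with probability $\epsilon'$. Say that $\omega$ *contains* a witness if it agrees with $w$ on $\operatorname{supp}(w)$.

First, $\omega$ contains a witness with probability at least $q_1$. This follows from McDiarmid's replacement argument [10]. Take $S$ independent of $\omega$, and replace the requirement "$k\in S$" by "$\omega_k=w_k$", one coordinate $k$ at a time. Fix the other coordinates. If coordinate $k$ decides whether some witness meets all its requirements, the old requirement holds with probability $\epsilon'$. The new one holds for at least one sign, and so with probability at least $\epsilon'$.

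Second, order the witnesses, and let $\mathcal E$ be the event that $(i,j,w)$ is the first one contained in $\omega$. This event is preserved when a coordinate $k\notin\operatorname{supp}(w)$ is set to zero. Hence, given $\mathcal E$, such a coordinate is nonzero with probability at most $2\epsilon'/(1-2\epsilon')\le3\epsilon'$. By (7), with conditional probability at least $1/2$, the vector $\omega$ agrees with $w$ on all of $\mathcal N_i\cup\mathcal N_j\cup\{i,j\}$.

Third, the matrix $R+H=C-I-A$ has entries at most $2L^{-3}$ in absolute value and squared row norms at most $4\Lambda$. By Bernstein's inequality, $\|(R+H)\omega\|_\infty\le1/4$ except with negligible probability.

Combining these facts, with probability at least $q_1/2$ minus a negligible amount there are $i,j$ with $\omega_i=0$, $\omega_j\ne0$ and $f(\omega)<1$, where
$$f(b)=\operatorname{sgn}(\omega_j)(Cb)_j-|(Cb)_i| .$$
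Condition on such an $\omega$ and fix such a pair. With probability at least $1/2$ we have $\beta_i=0$. Given this too, $\beta-\omega$ is symmetric and vanishes at $j$. Since $f$ is concave, $f(\beta)<1$ with conditional probability at least $1/2$, and then Condition F fails. This proves (8).

*Step 3: supports without witnesses.* The case $S=\emptyset$ is trivial, and $N=\emptyset$ has probability at most $1/(2p)$. Suppose that both sets are nonempty, that $S$ is regular, and that $S$ contains the support of no witness. Then for every sign vector $s\in\{\pm1\}^S$, the vector $w=(s_ku_k)_{k\in S}$ satisfies
$$s_j((I+A_{SS})w)_j\ge|A_{iS}w|+\tfrac12\qquad(j\in S,\ i\in N).\tag{9}$$
Choosing the signs to minimize the left side gives $\ell_j\le u_j-1/2$. So Lemma 3 applies with $T=S$ and $H'=H$, and $\lambda_{\min}(C_{SS})\ge1/(4M)$.

We now verify for $I+A$ a condition of the type used by Tropp [17]. Fix $i\in N$ and let $g=(I+A_{SS})^{-1}A_{Si}$. Choose $s$ with $s_jg_j=|g_j|$, and put $a=A_{iS}w$. By (9), $|a|\le2M$ and
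$$a=g^T(I+A_{SS})w\ge\|g\|_1\big(|a|+\tfrac12\big).$$
Hence $\|g\|_1\le1-1/(5M)$.

Let $\delta=C_{SS}^{-1}\sigma_S$ and $e=(R+H)_{\cdot S}\,\delta$. By Lemma 3(c), $\|e\|_\infty\le1/L$ except with negligible probability. Since $(I+A_{SS})\delta=\sigma_S-e_S$,
$$|C_{iS}\delta|=|g^T(\sigma_S-e_S)+e_i|\le1-\frac1{5M}+\frac2L\le1-\frac1{6M}.$$
Lemma 3(a), applied to $\delta/4$, gives $|\delta_j|\le4u_j$. So for $t<1/4$, the vector $\beta_S-t\delta$, extended by zeros, has the signs of $\beta$. It satisfies the optimality conditions of (3), with strict inequality on $N$, and is therefore the unique solution. Lemma 2 and (8) complete the proof. ∎

### 5.3. Proof of Theorem 2

Both procedures depend only on the projection of $Y$ onto the column space of $X$, so we may assume $n\le p$. Write $h=d_{mr}(\epsilon,t)$ and
$$Z_i=\hat\alpha_i-\beta_i=\sum_{k\ne i}C_{ik}\beta_k+x_i^Tz .$$
This variable is symmetric, has a density, and is independent of $\beta_i$. Therefore
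$$h=\sum_i\Big[2(1-\epsilon)\,\mathbb P_\epsilon(Z_i>t)+\epsilon\,\mathbb P_\epsilon(Z_i>u_i-t)\Big].\tag{10}$$
By symmetry, $\mathbb P_\epsilon(Z_i>x)\ge\bar\Phi(x)/2$. So $h\ge\epsilon\bar\Phi(M)/2$, and negligible quantities are $\lesssim h$. If $t<1$, then $h\gtrsim p$ and there is nothing to prove.

Assume $t\ge1$. Take $J=\{k:u_k>t\}$ and $\eta=L^{-1/2}$. If $J$ is empty, there are no heavy indices and the set $T$ below is empty. Otherwise $t<M$. Let $m$ be the number of heavy indices, and define
$$\Psi=\sum_{i=1}^p\bar\Phi(t-\ell_i-3\eta)+\sum_{j\in S}\bar\Phi(u_j-t-\ell_j-3\eta).$$
We use two lemmas, which are proved in Sections 5.3.1 and 5.3.2.

**Lemma 4.** *$m\lesssim h$ and $\mathbb E[\Psi;\ S\text{ regular}]\lesssim h$.*

**Lemma 5.** *Fix $\beta$, and fix a set $T$ with $C_{TT}$ invertible. Let $\hat\beta$ be the lasso, $\hat S$ its support and $\hat v=Y-X\hat\beta$ its residual. Then*
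$$\mathbb P_z(\hat\beta_i\ne0)=\mathbb E_z[(x_i^Tz)\hat\beta_i]\ \text{ for all }i,\qquad |T|-\mathbb E_z|\hat S|\le\mathbb E_z[z^TP_T\hat v].$$

*Step 1: discarding a few signals.* Let $S$ be regular. Call $i$ *overloaded* if $\ell_i>t-1$. Let $T$ consist of those $j\in S_0$ that satisfy $\ell_j\le u_j-t-1$ and belong to no $\mathcal N_i$ with $i$ overloaded. This set depends on $S$, but not on the signs or the noise. For every $i$,
$$\ell_i^*:=\sum_{k\in T}|A_{ik}|u_k\le\min(\ell_i,\ t-1).$$

Each overloaded index contributes at least $\bar\Phi(1)$ to $\Psi$ and removes at most $L$ signals. Each $j\in S$ with $\ell_j>u_j-t-1$ also contributes at least $\bar\Phi(1)$, and this covers all $j\in S\setminus J$. Hence
$$|S\setminus T|\lesssim m+L\Psi.\tag{11}$$

*Step 2: a certificate without noise.* Let $\mathcal V$ be the span of the vectors $\Pi x_i$ with $i$ heavy, and let $P_{\mathcal V}$ be the projection onto it. Put $\tilde X=(I-P_{\mathcal V})X$. Then
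$$\tilde C:=\tilde X^T\tilde X=X^T\tilde X=G+\tilde H,\qquad\tilde H=X^T(\Pi-P_{\mathcal V})X\succeq0 .$$
We have $\tilde H_{ii}=0$ for heavy $i$, and $\tilde H_{ii}\le H_{ii}\le L^{-4}$ for light $i$.

Apply Lemma 3 with $H'=\tilde H$ and with $H'=H$. Since $M/L\le\eta$, except with negligible probability over the signs,
$$t\,|(R+\tilde H)_{iT}\tilde C_{TT}^{-1}\sigma_T|\le\eta\ \text{ for all }i,\qquad t\,|(R+H)_{jT}C_{TT}^{-1}\sigma_T|\le\eta\ \text{ for }j\in T.\tag{12}$$
Let $\mathcal G$ be the event that $S$ is regular and (12) holds.

Put $\tilde\delta=t\tilde C_{TT}^{-1}\sigma_T$ and $\tilde v=\tilde X_T\tilde\delta$. On $\mathcal G$, the entries of $(I+A_{TT})\tilde\delta$ are at most $t+\eta$ in absolute value. Lemma 3(a) gives $|\tilde\delta_j|\le u_j$, and so
$$X_T^T\tilde v=t\sigma_T,\qquad|x_i^T\tilde v|\le\ell_i^*+\eta\quad(i\notin T).\tag{13}$$

For any signs, $P_T\tilde v=tX_TC_{TT}^{-1}\sigma_T$. Thus
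$$\|(I-P_T)\tilde v\|^2=t^2\sigma_T^T(\tilde C_{TT}^{-1}-C_{TT}^{-1})\sigma_T .$$
The matrix in this quadratic form has rank at most $\dim\mathcal V\le m$, and its eigenvalues lie in $[0,4M]$. Averaging over the signs gives
$$\mathbb E_\sigma\|(I-P_T)\tilde v\|^2\le4M^3m.\tag{14}$$

*Step 3: moving the noise.* Let $\mathcal K$ be the set of $\zeta\in\mathbb R^n$ such that
$$\begin{aligned}|x_i^T(I-P_T)\zeta|&\le t-\ell_i^*-2\eta&&(i\notin T),\\ |x_j^T\zeta|&\le u_j-t-\ell_j-3\eta&&(j\in T),\\ |(R+H)_{jT}C_{TT}^{-1}X_T^T\zeta|&\le\eta&&(j\in T).\end{aligned}$$
This is an intersection of symmetric slabs determined by $S$. At $\zeta=z$, the linear forms in the first two lines have variance at most $1$, and their bounds are at least $1/2$. Those in the third line have variance at most $L^{-3}$, by Lemma 3(c). So $z$ violates each constraint with probability at most $0.62$, and these probabilities sum to at most $2\Psi$ plus a negligible amount.

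Šidák's inequality [13] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\log\big(1/\mathbb P_z(z\in\mathcal K)\big)\le4\Psi+\text{negligible}.$$
Talagrand's inequality [14] says that the squared quadratic Wasserstein distance from a probability measure to the standard Gaussian measure is at most twice their relative entropy. Apply it to the law of $z$ conditioned on $\mathcal K$. If $\zeta$ denotes the point of $\mathcal K$ nearest to $z$, we obtain
$$\mathbb E_z\|z-\zeta\|^2\le8\Psi+\text{negligible}.\tag{15}$$

Now define
$$\delta=C_{TT}^{-1}(t\sigma_T-X_T^T\zeta),\qquad b_T=\beta_T-\delta,\qquad b_{T^c}=0,\qquad v=\tilde v+(I-P_T)\zeta .$$
We have $(I+A_{TT})\delta=t\sigma_T-X_T^T\zeta-(R+H)_{TT}\delta$. On $\mathcal G$, by (12) and the definition of $\mathcal K$, the $j$th entry is at most $u_j-\ell_j-\eta$ in absolute value. Lemma 3(a) and (13) then give
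$$\sigma_jb_j\ge\eta\ \text{ and }\ x_j^Tv=t\sigma_j\quad(j\in T),\qquad|x_i^Tv|\le t-\eta\quad(i\notin T).\tag{16}$$
So $b$ is the lasso solution for the response $Y^\circ=Xb+v$. A direct calculation shows that
$$Y-Y^\circ=X_{S\setminus T}\beta_{S\setminus T}-(I-P_T)\tilde v+(z-\zeta).$$
The first term has mean square at most $M^2|S\setminus T|$ over the signs. Put $D=\|Y-Y^\circ\|$. Combining (11), (14), (15) and Lemma 4,
$$\mathbb E[D^2;\mathcal G]\lesssim L^2h.\tag{17}$$

*Step 4: counting the errors.* Work on $\mathcal G$. Since $Y-Y^\circ=X(\hat\beta-b)+(\hat v-v)$,
$$D^2\ge2\sum_k(\hat\beta_k-b_k)\,x_k^T(\hat v-v).$$
The optimality conditions say that $|x_k^T\hat v|\le t$ and $\hat\beta_kx_k^T\hat v=t|\hat\beta_k|$. For $k\notin T$, the summand is at least $\eta|\hat\beta_k|$ by (16). For $k\in T$, let $e_k=t-\sigma_kx_k^T\hat v\ge0$. The summand equals $e_k(\sigma_kb_k-\sigma_k\hat\beta_k)$. This is at least $\eta e_k$, because $e_k>0$ forces $\sigma_k\hat\beta_k\le0$. Therefore
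$$\|\hat\beta_{T^c}\|_1+\|X_T^T\hat v-t\sigma_T\|_1\le D^2/(2\eta).\tag{18}$$

Let $n_-$ be the number of $k\in T$ with $\sigma_k\hat\beta_k<0$. The number of sign errors is at most
$$|S\setminus T|+|\hat S\setminus T|+|T\setminus\hat S|+n_-\ =\ |S\setminus T|+2|\hat S\setminus T|+\big(|T|-|\hat S|\big)+n_- .$$
Each index counted by $n_-$ has $e_k=2t\ge2$. Put
$$\xi=\max\big(\|X^Tz\|_\infty,\ \|C_{TT}^{-1}X_T^Tz\|_\infty\big).$$
Lemma 5 and $\mathbb E z=0$ give
$$\mathbb E_z|\hat S\setminus T|\le\mathbb E_z\big[\xi\|\hat\beta_{T^c}\|_1\big],\qquad|T|-\mathbb E_z|\hat S|\le\mathbb E_z\big[\xi\|X_T^T\hat v-t\sigma_T\|_1\big].$$
By (18), it follows that
$$d_{lasso}(\epsilon',t)\le p\,\mathbb P(\mathcal G^c)+\mathbb E\big[|S\setminus T|;\mathcal G\big]+\frac1{2\eta}\mathbb E\big[(2\xi+1)D^2;\mathcal G\big].$$

The first term is negligible, and the second is $\lesssim Lh$. For the third, the Gaussian variables defining $\xi$ have variance at most $4M\le L$, so the event $\xi>L$ has negligible probability. Also $\xi\le L\|z\|$, and $D\lesssim pL+\|z\|$ because $0\in\mathcal K$. By the Cauchy–Schwarz inequality, this event contributes a negligible amount. By (17), its complement contributes $\lesssim L^{7/2}h$. ∎

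#### 5.3.1. Proof of Lemma 4

Let $i$ be heavy, so that $t<M$. The variable $Z_i$ is the sum of the symmetric variable $W$ of Lemma 1 and an independent symmetric variable. Hence $\mathbb P_\epsilon(Z_i>t)\ge1/32$, and (10) gives $m\lesssim h$. Heavy indices contribute at most $2m$ to $\Psi$.

Let $i$ be light, and put $\ell_i'=\sum_{k\in S\cap\mathcal N_i}|C_{ik}|u_k$. We have $|C_{ik}-G_{ik}|\le\|\Pi x_i\|\le L^{-2}$. So for regular $S$,
$$\ell_i\le\ell_i'+M/L\le\ell_i'+\eta .$$
The normal hazard rate at $x$ is at most $1+\max(x,0)$. Considering $x\le\sqrt L+1$ and $x>\sqrt L+1$ separately gives
$$\bar\Phi(x-4\eta)\lesssim\bar\Phi(x)+e^{-L/2}\qquad\text{for all }x.$$
Since $\ell_i'$ is independent of $B_i$, by (10) it remains to show that
$$\mathbb E\,\bar\Phi(x-\ell_i')\le4\,\mathbb P_\epsilon(Z_i>x)\qquad\text{for all }x.\tag{19}$$

At density $\epsilon$, mark each signal in $\mathcal N_i$ independently with probability $2\epsilon'/\epsilon$. For $U\subset\mathcal N_i$, let $\mathcal E_U$ be the event that the marked set is $U$ and that $C_{ik}\beta_k\ge0$ for all $k\in U$. These events are disjoint. By (7),
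$$\mathbb P_\epsilon(\mathcal E_U)\ge(\epsilon')^{|U|}(1-2\epsilon')^{|\mathcal N_i|}\ge\tfrac12\,\mathbb P(S\cap\mathcal N_i=U).$$
Given $\mathcal E_U$, the variable $Z_i$ is the sum of $\sum_{k\in U}|C_{ik}|u_k$, a standard normal variable, and an independent symmetric variable. It therefore exceeds $x$ with probability at least $\frac12\bar\Phi(x-\sum_{k\in U}|C_{ik}|u_k)$. Summing over $U$ gives (19). ∎

#### 5.3.2. Proof of Lemma 5

These are localized forms of the degrees of freedom formula for the lasso [16, 21]. Bellec and Zhang [2] used that formula to bound the size of the selected model.

All minimizers of (3) have the same residual $\hat v$, the projection of $Y$ onto $\{v:\|X^Tv\|_\infty\le t\}$. They form the polytope
$$\{b:\ Xb=Y-\hat v,\ \ b_kx_k^T\hat v=t|b_k|\text{ for all }k\},$$
on which each $|b_k|$ is linear. Our chosen minimizer is the unique point at which no feasible direction decreases $(|b_1|,\dots,|b_p|)$ lexicographically.

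Suppose $\hat\beta_i\ne0$, and let $\theta$ be such that $\hat\beta_i+\theta$ has the same sign. Then $\hat\beta$, with $\theta$ added to its $i$th entry, is a minimizer for $Y+\theta x_i$. It has the same residual and the same cone of feasible directions, so it is the chosen minimizer.

It follows that along any line $y+\theta x_i$,
$$\hat\beta_i=(\theta-\theta_+)_+-(\theta_--\theta)_+$$
for some $\theta_-\le\theta_+$. This function is Lipschitz, with derivative $1\{\hat\beta_i\ne0\}$ almost everywhere. Gaussian integration by parts in the unit direction $x_i$ proves the first claim. Integrability follows from $\|\hat\beta\|_1\le\|Y\|^2/(2t)$.

The residual $\hat v$ is Lipschitz in $Y$. On the set where $\hat\beta$ has a given support $U$ and given signs, it equals $(I-P_U)Y$ plus a constant. So its Jacobian is $I-P_{\hat S}$ almost everywhere, and integration by parts gives
$$\mathbb E_z[z^TP_T\hat v]=\mathbb E_z\operatorname{tr}\big(P_T(I-P_{\hat S})\big)\ge|T|-\mathbb E_z|\hat S|.\qquad∎$$

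### 5.4. Proof of Corollary 3.1

Apply Theorem 2 with $\epsilon=p^{-\vartheta'}$, $\epsilon'=p^{-\vartheta}$ and $L=O(\log p)$. This gives the first claim.

For $\epsilon_1\le\epsilon_2\le1/2$, obtain the sparser model by deleting signals from the denser one. The deleted part of $Z_i$ is conditionally symmetric, so $\mathbb P_{\epsilon_1}(Z_i>x)\le2\,\mathbb P_{\epsilon_2}(Z_i>x)$. By (10), $d_{mr}(\epsilon_1,t)\le4\,d_{mr}(\epsilon_2,t)$. Thus $\kappa_{mr}$ is nonincreasing, and has at most countably many discontinuities. At a continuity point, let $\vartheta'\uparrow\vartheta$. ∎

### 5.5. Proof of Corollary 3.2

We first record a fact that holds whenever all nonzero coefficients have magnitude $\tau$. Suppose that at density $\epsilon\ge\epsilon_p$, each sum $\sum_{k\ne i}C_{ik}\beta_k$ is $O((\log p)^{-1/2})$ except with probability $O(p^{-r})$, uniformly in $i$. A shift of this size changes $\bar\Phi(t_p)$ and $\bar\Phi(\tau-t_p)$ by bounded factors. Hence
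$$d_{mr}(\epsilon,t_p)=O\big(p\bar\Phi(t_p)+p\epsilon\bar\Phi(\tau-t_p)+p^{1-r}\big)=O\big((\epsilon/\epsilon_p)\,d_p^*\big).\tag{20}$$

Take $L=K(\tau^2+2\log p)$ and $\epsilon=\epsilon_pL^{11}$. The sums above are centered, with variance $O(L^{-2})$ and summands $O(L^{-3/2})$. Bernstein's inequality verifies the hypothesis of (20). Now apply Theorem 2 with $\epsilon'=\epsilon_p$. ∎

### 5.6. Proof of Theorem 3

Put $a=(\log p)^{-k}$. Choose disjoint groups of indices $U_+,U_-$, each of size $m_1=\lfloor p/3\rfloor$, and $W_+,W_-$, each of size $m_2=\lceil a^6p\rceil$. For $l=1,2$, let $\rho_l^2=a/(\epsilon_pm_l)$. Then $\rho_1^2\asymp a/s$ and $\rho_2/\rho_1\asymp a^{-3}$. Define $f_j\in\mathbb R^2$ by
$$f_j=\rho_1(1,1)\ \text{ on }U_+,\qquad f_j=\rho_1(0,-1)\ \text{ on }U_-,\qquad f_j=\rho_2(0,\pm1)\ \text{ on }W_\pm,$$
and $f_j=0$ elsewhere.

Let $x_j\in\mathbb R^{p+2}$ have $j$th coordinate $c_j=\sqrt{1-\|f_j\|^2}$, last two coordinates $f_j$, and all other coordinates zero. For large $p$, the coherence is at most $\rho_2^2\le a^{-5}/s$. Also $\|X\|^2\le1+\sum_j\|f_j\|^2=1+5a/\epsilon_p$. This gives the stated bounds on the design.

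*(a)* Since $\sum_lf_l=(\rho_1m_1,0)$, the mean of $\sum_{l\ne j}C_{jl}\beta_l$ is at most
$$\tau a\epsilon/\epsilon_p+\tau\rho_2^2=O((\log p)^{-1/2})$$
in absolute value. Its variance and its summands are bounded by a negative power of $p$. Bernstein's inequality and (20) give the claim.

*(b)* With probability tending to one, the following hold:

- $\|z\|_\infty=O(\tau)$.
- In each of the four groups $g$, $\ |S\cap g|=\epsilon_p|g|+O(\tau\sqrt s)$ and $\sum_{j\in S\cap g}z_j=O(\tau\sqrt s)$.
- The set $U_+\cap N$ has more than $s$ indices with $z_j>2$, and more than $s$ with $z_j<-2$.

Work on this event, and suppose that for some $t$ the lasso makes fewer than $a^7s$ errors. Put $\delta=\beta-\hat\beta$. Let $\theta$ be the last two coordinates of the residual $\hat v$, and let $z'$ be those of $z$. Then
$$\theta=z'+\sum_jf_j\delta_j,\qquad x_j^T\hat v=c_j^2\delta_j+c_jz_j+e_g\quad(j\in g),\tag{21}$$
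where $e_g=f_j^T\theta$ depends only on the group.

A correctly classified null has $\delta_j=0$ and $|c_jz_j+e_g|\le t$. A correctly classified signal has $\delta_j<\tau$ and $c_j^2\delta_j=t-c_jz_j-e_g$. Every group contains both kinds, so $e_g=t+O(\tau)$.

Since $e_{W_+}=-e_{W_-}$, it follows that $t$ and all the $e_g$ are $O(\tau)$. By (21) and $|x_j^T\hat v|\le t$, we get $\delta_j=O(\tau)$ throughout the four groups. The correctly classified nulls in $U_+$ with $z_j>2$ and with $z_j<-2$ force $t\ge1$. Summing over a group,
$$\sum_{j\in g}\delta_j=\epsilon_p|g|\,(t-e_g)+O(a^7s\tau).\tag{22}$$

Put $\phi=\rho_1\theta$. Then
$$e_{U_+}=\phi_1+\phi_2,\qquad e_{U_-}=-\phi_2,\qquad e_{W_\pm}=\pm(\rho_2/\rho_1)\phi_2 .$$
The last identity gives $\phi_2=O(a^3\tau)$. Substituting (22) into (21) yields
$$\phi_1=a(t-\phi_1-\phi_2)+O(a^8\tau),\qquad\phi_2=-a\phi_1-4a\phi_2+O(a^5\tau).$$
Since $t\ge1$, the first equation gives $\phi_1\ge a/2$ for large $p$. The second gives $\phi_1=O(a^2\tau)=o(a)$. This is a contradiction, and none of the constants depends on $t$. ∎
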